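# Optimally Sparse Graph Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph random features approximate a node kernel $\mathbf K=h(\mathbf L)$ using sparse vectors sampled by random walks. We determine how sparse *any* feature matrix $\mathbf\Phi$ can be, in the worst case, if $\mathbf\Phi\mathbf\Phi^\top$ is to approximate $\mathbf K$ spectrally. For the regularised Laplacian (Matérn) kernel $(\mathbf I+T\mathbf L)^{-\nu}$ the answer jumps at $\nu=1$. When $\nu\le1$, polylogarithmically many nonzeros per node give polylogarithmic distortion. For every $\nu>1$, $T^{\nu}/\mathrm{polylog}(T)$ nonzeros per node are necessary, even on unweighted 4-regular graphs. Independent random walks attain this bound up to logarithms, so no coupling of walkers, learned modulation function or global optimisation can improve the exponent. The same holds for diffusion kernels with observation noise. These are cases of one formula, which gives the optimal sparsity at each distortion, up to polylogarithmic factors, for all mixtures of lazy random walk kernels that satisfy a growth condition.

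## 1 Introduction and related work

Kernels on the nodes of a graph are usually functions of its Laplacian (Smola and Kondor, 2003; Borovitskiy et al., 2021), and their Gram matrices are dense. *Graph random features* (GRFs) replace such a matrix by inner products of sparse vectors. Choromanski (2023) built them for the 2-regularised Laplacian kernel. Reid et al. (2024) reached general power series by weighting each walk with a *modulation function* of its length. They also found that learned, biased modulation can beat the unbiased choice, and asked which choice is best.

Other work improves the estimator by coupling walkers (Reid et al., 2023) or stitching short walks (Choromanski et al., 2026). Reid et al. (2025) proved entrywise concentration, and Zhang et al. (2025) used it for Gaussian processes. Nonetheless, de Bassompierre et al. (2026) observed that GRFs struggle at long lengthscales. This leaves a basic question: *is the difficulty caused by random walks, or by sparsity itself?*

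We study it for *spectral* approximation, the standard sufficient condition for preserving the risk of kernel ridge regression and for preconditioning (Avron et al., 2017). There is reason to expect a large improvement over Monte Carlo. In fixed Euclidean dimension, Green's functions of elliptic operators of arbitrarily high order have accurate factors with polylogarithmically many nonzeros per point (Schäfer et al., 2021). On general graphs, inverse Laplacians have factors that are *products* of many sparse matrices (Cheng et al., 2015). Lower bounds for sums of sparse outer products are known for general positive semidefinite matrices (Blekherman et al., 2022). These restrict the support of every column, whereas a useful feature matrix may have some very dense columns. We know of no earlier lower bound of the kind proved here.

Our main result is that **sparsity itself is the obstacle**. For smooth kernels, random walks are optimal up to logarithms among all feature maps. The competing map may be signed, biased and nonlocal, may have any dimension, and may take unlimited time to compute.

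**Sec. 2** states the random walk guarantee and the lower bound, and **Sec. 2.1** gives the general sparsity law. **Sec. 3** evaluates it for Matérn and diffusion kernels. All proofs are in App. A.

## 2 Optimally sparse graph features

Let $\mathcal G$ be an undirected graph on $N$ nodes, with nonnegative weighted adjacency matrix $\mathbf W$ and degrees $d_i>0$. Put $\mathbf D=\mathrm{diag}(d_i)$, $\widetilde{\mathbf W}=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ and $\mathbf L=\mathbf I-\widetilde{\mathbf W}$. A *profile* is a continuous nonincreasing function $h:[0,2]\to(0,\infty)$. It defines the kernel $\mathbf K=h(\mathbf L)$, whose condition number is at most
$$\kappa:=h(0)/h(2).$$

A *feature matrix* $\mathbf\Phi$ has one row per node and any number of columns. Its *sparsity* is $\mathrm{nnz}(\mathbf\Phi)/N$, the mean number of nonzeros per node. It has *distortion* at most $\Delta$ if, after multiplication by a scalar,
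$$\mathbf K\preceq\mathbf\Phi\mathbf\Phi^\top\preceq\Delta\mathbf K.$$
Finite distortion forces sparsity at least 1. Observation noise of variance $\delta$ is included in $h$. Appending $\sqrt\delta\,\mathbf I$ to $\mathbf\Phi$ costs only one nonzero per node, so this covers the usual regression setting.

| Name | Profile $h(\lambda)$ | Optimal sparsity |
|---|---|---|
| Matérn, $\nu\le1$ | $(1+T\lambda)^{-\nu}+\delta$ | $1$ |
| Matérn, $\nu>1$ | $(1+T\lambda)^{-\nu}+\delta$ | $\min(T^\nu,1/\delta)$ |
| Diffusion, $\delta\ge T^{-O(1)}$ | $e^{-T\lambda}+\delta$ | $1/\delta$ |

*Table 1: Worst-case sparsity at polylogarithmic distortion, up to polylogarithmic factors, for $\delta\le1$. The $d$-regularised Laplacian kernel has $\nu=d$ and $T=\sigma^2$.*

Our baseline is a variant of the algorithm of Reid et al. (2024). Each walker deposits once, at its endpoint, and the deposit is mirrored to remove any dependence on the degrees.

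> **Algorithm 1.** Estimating $\mathbf F=\sum_{t\ge0}f(t)\widetilde{\mathbf W}^t$
>
> **Input:** graph, summable modulation function $f$, number of walkers $m$.
>
> **Output:** a matrix $\widehat{\mathbf F}$ with at most $2mN$ nonzeros.
>
> Start with $\widehat{\mathbf F}=\mathbf 0$. For each node $i$, repeat $m$ times:
> 1. Draw a length $t$ with probability $|f(t)|/\|f\|_1$.
> 2. Walk $t$ steps from $i$ with transition matrix $\mathbf D^{-1}\mathbf W$, ending at $j$.
> 3. Add $\mathrm{sgn}(f(t))\frac{\|f\|_1}{m}\frac{\sqrt{d_id_j}}{d_i+d_j}$ to $\widehat{\mathbf F}_{ij}$, and then to $\widehat{\mathbf F}_{ji}$.

A routine concentration argument (App. A.1) gives the following.

**Theorem 2.1 (Spectral approximation by random walks).** *The matrix $\widehat{\mathbf F}$ is unbiased for $\mathbf F$. Suppose $\mathbf K=\mathbf F^2+\delta\mathbf I\succeq(\|f\|_1^2/\kappa_f)\mathbf I$ with $\delta\ge0$ and $\kappa_f\ge1$. Let $0<\epsilon<1$ and $m=\lceil12\kappa_f\epsilon^{-2}\ln 2N\rceil$. With probability at least $1-1/(2N)$, the matrix $\mathbf\Phi=[\widehat{\mathbf F},\sqrt\delta\,\mathbf I]$ satisfies*
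$$(1-\epsilon)^2\mathbf K\preceq\mathbf\Phi\mathbf\Phi^\top\preceq(1+\epsilon)^2\mathbf K .$$

The kernels of Table 1 have $f\ge0$ and $\|f\|_1=1$, so one can take $\kappa_f=\kappa$. Random walks therefore achieve sparsity $O(\kappa\log N)$. Our main theorem, proved in App. A.2, gives a converse whenever $\lambda h(\lambda)$ drops appreciably.

**Theorem 2.2 (Lower bound for all feature maps).** *There is an absolute constant $c>0$ such that the following holds. Let $h$ be a profile, let $\Delta>1$, and let $0<a<b$ satisfy*
$$a\,h(a)\ge\Delta\,b\,h(b).\tag{1}$$
*Choose integers $w\ge\log_2(8\kappa/b)$ and $p\ge1$, put $k=12p^2w\lceil4^{w/p}\rceil$, and suppose $b\le c/k^2$.*

*(i) There is a weighted graph, with at most five neighbours per node, on which every feature matrix of distortion at most $c\Delta/k$ has sparsity at least*
$$\frac ck\cdot\frac{h(b)}{h(1/(8w^2))}.$$

*(ii) There is a simple unweighted 4-regular graph on which the same holds with the sparsity bound multiplied by $a/b$.*

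*Both graphs have $N\le2^{3p^2w}/(ca)$ and $d_{\max}/d_{\min}\le1/(ca)$.*

The choice $p=w$ gives $k=48w^3$, which is polylogarithmic. A large constant $p$ gives graphs of polynomial size.

**Why $\lambda h(\lambda)$ matters:** Attach a small region that relaxes at rate $b$ to a large region that relaxes at rate $a\ll b$. The slow mode can put about a fraction $a/b$ of its squared norm on the small region. Under Eq. 1 this outweighs that region's own variance $h(b)$, so the features must reproduce it. We make each small region a well-mixed cluster, still too large for a sparse column to cover. A sparse column then looks like a few spikes on the cluster. The kernel allows spikes very little variance, so many are needed, just as in Monte Carlo.

A signed feature map could try to escape by cancellation, so that its sparse columns never excite a cluster. The key step is an uncertainty principle (Lemma A.1) which shows that only $k$ families of clusters are needed to rule this out.

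### 2.1 A sparsity law for general kernels

Call $h$ a *walk profile* if
$$h(\lambda)=\sum_{t\ge0}\beta_t(1-\lambda/2)^t,\qquad\beta_t\ge0,\quad\beta_0>0,\quad\sum_t\beta_t<\infty.$$
These are the mixtures of lazy random walk kernels. They include all of Table 1 and are closed under sums and products.

For $\Delta>1$, define the *critical frequency* $b_\Delta$ as the smallest $b\le2$ for which Eq. 1 holds with some $a<b$. If there is none, put $b_\Delta=2$. The minimum exists by continuity, since Eq. 1 forces $h(b)\le h(0)/\Delta$. Define
$$S_\Delta(h):=\frac{h(b_\Delta)}{h(2)}.$$
This is the condition number of the profile beyond the point where $\lambda h(\lambda)$ first falls by a factor $\Delta$. The next result is proved in App. A.3.

**Theorem 2.3 (Sparsity law).** *Let $h$ be a walk profile, let $\Delta>1$, and write $\Lambda=\ln(3N\kappa\,d_{\max}/d_{\min})$.*

*(a) Every graph has a feature matrix with distortion $O(\Lambda^4\Delta)$ and sparsity $O(\Lambda^9S_\Delta)$.*

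*(b) Suppose $h(\lambda)\le A\lambda^{-\gamma}h(2)$ on $(0,2]$, with $\gamma\ge0$, and put $w=\lceil\log_2(8\kappa/b_\Delta)\rceil$. There is a graph with $\Lambda=O(w^3)$ on which distortion at most $c\Delta/(48w^3)$ forces sparsity $\Omega_{A,\gamma}(S_\Delta/w^{3+6\gamma})$.*

Thus $\Delta\mapsto S_\Delta(h)$ is the worst-case trade-off curve, up to polylogarithmic factors in both coordinates.

## 3 Consequences for popular kernels

Both corollaries below are proved in App. A.4.

### 3.1 Regularised Laplacian and Matérn kernels

**Corollary 3.1 (A jump at order one).** *Fix $\nu>0$. Let $h(\lambda)=(1+T\lambda)^{-\nu}+\delta$ with $T\ge3$ and $0\le\delta\le1$, so that $\kappa=\Theta(\min(T^\nu,1/\delta))$.*

*(a) If $\nu\le1$, every graph has features with distortion $O(\Lambda^4)$ and sparsity $O(\Lambda^9)$.*

*(b) If $\nu>1$, then for every $\Delta_0\ge1$ there is an unweighted 4-regular graph with $\log N=O(\log^3T)$ on which distortion $\Delta_0$ forces sparsity at least $\kappa/(\Delta_0\ln T)^{O_\nu(1)}$.*

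*(c) Fix $\nu>1$, $\Delta_0\ge1$ and $\eta>0$. There are unweighted 4-regular graphs with $N\le T^{O(1)}$ on which distortion $\Delta_0$ forces sparsity $\Omega(\kappa T^{-\eta})$.*

Without noise, the exponent of $T$ is therefore $0$ at $\nu=1$ and $1.01$ at $\nu=1.01$. For $(\mathbf I+\sigma^2\mathbf L)^{-2}$, the kernel for which GRFs were invented, the optimal sparsity is $\sigma^4$ up to logarithms. By (c), any constant-quality approximate inverse $\mathbf\Phi\mathbf\Phi^\top$ of $(\mathbf I+\sigma^2\mathbf L)^2$ can require $N^{1+\Omega(1)}$ nonzeros, although that matrix has at most 17 per row.

### 3.2 Diffusion kernels

**Corollary 3.2 (Sparsity equals signal-to-noise ratio).** *Fix $\gamma>0$. Let $h(\lambda)=e^{-T\lambda}+\delta$ with $T\ge3$ and $T^{-\gamma}\le\delta\le1$, so that $\kappa=\Theta(1/\delta)$. Then conclusions (b) and (c) of Corollary 3.1 hold, with constants depending on $\gamma$.*

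### 3.3 Pairs of feature maps

GRFs are also used in pairs $\mathbf\Phi_1\mathbf\Phi_2^\top$. Put $\mathbf\Psi_i=\mathbf K^{-1/2}\mathbf\Phi_i$, and suppose $\|\mathbf\Psi_1\mathbf\Psi_2^\top-\mathbf I\|\le1/2$ and $\|\mathbf\Psi_1\|\|\mathbf\Psi_2\|\le B$. Then $\|\mathbf\Psi_1^\top v\|\ge\|v\|/(2\|\mathbf\Psi_2\|)$ for every $v$. Hence $\mathbf\Phi_1$, and likewise $\mathbf\Phi_2$, has distortion at most $4B^2$, and the lower bounds apply to both.

## 4 Conclusion

The worst-case cost of sparse graph features is set by the point at which $\lambda h(\lambda)$ begins to fall. For Matérn kernels of order above one and for noisy diffusion kernels, that cost is essentially the full condition number, and independent random walks attain it.

The results have limits. They concern sparsity rather than running time, and special graph families may admit much sparser features. The logarithmic factors are not optimised. The growth condition in Theorem 2.3(b) does not hold uniformly for noiseless diffusion kernels. The lower bound does not cover pairs with very large $B$, or products of several sparse factors stored separately.

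## 5 Reproducibility and acknowledgements

This work is theoretical and reports no experiments. Lemma A.1 adapts an idea from communication complexity: composing a function of high approximate degree with a gadget of small bias (Shi and Zhu, 2009; Sherstov, 2011). Small-bias sets are due to Naor and Naor (1993). Lemma A.4 is an auxiliary tool. It uses Maz'ya's classical truncation into level sets, and was suggested by the localisation of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026). Sparsifying powers of a walk matrix follows Cheng et al. (2015).

## A Appendices

We use four published results.

- **Matrix Bernstein** (Tropp, 2012). Let $\mathbf Y_i$ be independent centred symmetric $N\times N$ matrices with $\|\mathbf Y_i\|\le R$ and $\|\sum\mathbb E\mathbf Y_i^2\|\le v$. Then $\Pr(\|\sum\mathbf Y_i\|\ge y)\le2N\exp(-y^2/(2v+2Ry/3))$.
- **Degree bound** (Nisan and Szegedy, 1994). Suppose a real polynomial maps $0,1,\dots,r$ into an interval of length $H$, and its derivative has modulus at least $y>0$ somewhere in $[0,r]$. Then its degree is at least $\sqrt{ry/(y+H)}$.
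- **Expanders** (a consequence of Friedman, 2008). There is $C_0\ge1$ such that, for every even $n_0\ge4$, some simple cubic graph on $n_0$ vertices satisfies $\sum_y(\psi(y)-\bar\psi)^2\le C_0\sum_{\text{edges }yy'}(\psi(y)-\psi(y'))^2$ for all $\psi$, where $\bar\psi$ is the mean.
- **Sparsification** (Batson et al., 2012). For $0<\eta\le1$, every combinatorial Laplacian $\mathcal L$ on $N$ nodes admits a Laplacian $\widehat{\mathcal L}$ with $O(N/\eta^2)$ nonzeros and $(1-\eta)\mathcal L\preceq\widehat{\mathcal L}\preceq(1+\eta)\mathcal L$.

### A.1 Proof of Theorem 2.1 (Spectral approximation by random walks)

Let $\mathbf P=\mathbf D^{-1}\mathbf W$ and $\omega_{ij}=\sqrt{d_id_j}/(d_i+d_j)$. A walk from $i$ to $j$ contributes $\|f\|_1\mathbf X/m$, where $\mathbf X=\pm\omega_{ij}(e_ie_j^\top+e_je_i^\top)$. Reversibility gives
$$(\mathbf P^t_{ij}+\mathbf P^t_{ji})\,\omega_{ij}=\sqrt{d_i/d_j}\,\mathbf P^t_{ij}=\widetilde{\mathbf W}^t_{ij},$$
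which proves unbiasedness.

We have $\|\mathbf X\|\le1$ and $\mathbf X^2\preceq2\omega_{ij}^2(e_ie_i^\top+e_je_j^\top)$. Also, for every $i$ and $t$,
$$\sum_j(\mathbf P^t_{ij}+\mathbf P^t_{ji})\,\omega_{ij}^2=\sum_j\mathbf P^t_{ij}\frac{d_i}{d_i+d_j}\le1 .$$
So Bernstein's inequality applies with $R=2$, $v=2m$ and $y=m\epsilon/\sqrt{\kappa_f}$. It gives $\|\widehat{\mathbf F}-\mathbf F\|\le\epsilon\|f\|_1/\sqrt{\kappa_f}$, except with probability $2Ne^{-m\epsilon^2/(6\kappa_f)}\le1/(2N)$. On this event, every vector $u$ satisfies
$$\Big|\|\mathbf\Phi^\top u\|-\sqrt{u^\top\mathbf Ku}\Big|\le\|(\widehat{\mathbf F}-\mathbf F)u\|\le\epsilon\sqrt{u^\top\mathbf Ku}.\qquad\square$$

### A.2 Proof of Theorem 2.2 (Lower bound for all feature maps)

Put
$$r=3p^2,\qquad V=(\mathbb F_2^w)^r,\qquad s=2^w/8\ge\kappa/b,\qquad\lambda_*=1/(8w^2).$$
Note that $k\ge12w^3$, because $2^{w/p}\ge w/p$.

#### An uncertainty principle

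Fix a list $\mathcal Z$ of $k/r=4w\lceil4^{w/p}\rceil$ elements of $\mathbb F_2^w$ such that
$$\big|\mathbb E_{z\in\mathcal Z}(-1)^{z\cdot u}\big|\le2^{-w/p}\quad\text{for all }u\ne0.$$
By Hoeffding's inequality, a uniformly random list fails with probability at most $2^{w+1}e^{-2w}<1$.

Call $x=(x_1,\dots,x_r)\in V$ *active* if $x_j\in\mathcal Z$ for some $j$. For a function $\varphi$ on $V$, write $\widehat\varphi(x)=\sum_{g\in V}(-1)^{x\cdot g}\varphi(g)$.

**Lemma A.1.** *For any finite family of real functions $\varphi$ on $V$, each with at most $s$ nonzero values, some active $x$ satisfies $\sum_\varphi\widehat\varphi(x)^2\ge\frac14\sum_\varphi\|\varphi\|^2$.*

*Proof.* Normalise so that $\sum_\varphi\|\varphi\|^2=1$. For $0\le i\le r$, draw $x$ as follows. Choose $i$ of the $r$ blocks uniformly at random. Sample those blocks from $\mathcal Z$ and the others from $\mathbb F_2^w$, uniformly and independently. Put
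$$q(i)=\mathbb E\sum_\varphi\widehat\varphi(x)^2=\sum_\varphi\sum_{g,g'}\varphi(g)\varphi(g')\,\mathbb E(-1)^{x\cdot(g+g')}.$$
If $g$ and $g'$ differ in exactly $t$ blocks, the last expectation equals
$$\frac{i(i-1)\cdots(i-t+1)}{r(r-1)\cdots(r-t+1)}\prod_{j:\,g_j\ne g'_j}\mathbb E_{z\in\mathcal Z}(-1)^{z\cdot(g_j+g'_j)}.$$
The terms with $t\le p$ sum to a polynomial $\tilde q(i)$ of degree at most $p$, with $\tilde q(0)=1$. At each integer $0\le i\le r$, the other terms have total modulus at most $2^{-w}\sum_\varphi\|\varphi\|_1^2\le2^{-w}s=1/8$.

For $i\ge1$ the sampled $x$ is always active. If the lemma failed, we would have $0\le q(i)\le1/4$, and so $-1/8\le\tilde q(i)\le3/8$, for $i=1,\dots,r$. By the mean value theorem, $|\tilde q'|\ge5/8$ somewhere in $[0,1]$. The degree bound with $H=9/8$ gives $p\ge\sqrt{5r/14}>p$, a contradiction. $\square$

#### The graphs

Let $\ell$ be the largest multiple of $w$ not exceeding $1/(10\sqrt b)$. Let $n$ be the smallest even integer at least $2500k\ell b/a$. Since $b\le c/k^2$, a small enough $c$ ensures
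$$\ell\ge\frac1{20\sqrt b},\qquad\ell\ge16C_0k\ge8w^3,\qquad2500k\le\frac n\ell\le2501\frac{kb}a.\tag{2}$$
Take $(n_0,M)=(k,n/k)$ for part (i) and $(n_0,M)=(n,1)$ for part (ii). In both cases $n_0M=n$.

The *base graph* $\mathcal B$ has a *core*, which is a cubic expander on $n_0$ vertices with edge weights $M$. It also has $k$ *arms*, indexed by the pairs $(j,z)\in\{1,\dots,r\}\times\mathcal Z$. Each arm is a path $y_0,y_1,\dots,y_{3\ell}$ with unit weights. Its first vertex $y_0$ lies in the core and is different for different arms. Its *tip* is $\{y_{2\ell+1},\dots,y_{3\ell}\}$. Set $\mu=M$ on the core and $\mu=1$ elsewhere.

The graph $\mathcal G$ has nodes $(g,\xi,\xi',y)\in V\times\mathbb F_2\times\mathbb F_2^2\times\mathcal B$ and three types of edge.

1. There is a copy of $\mathcal B$ for each $(g,\xi,\xi')$.
2. On arm $(j,z)$, for $\ell<i\le3\ell$, let $\iota\in\{1,\dots,w\}$ be congruent to $i$ modulo $w$. A unit edge joins $(g,\xi,\xi',y_i)$ to $(g+e_{j,\iota},\,\xi+z_\iota,\,\xi',y_i)$. Here $e_{j,\iota}$ is the $\iota$th basis vector of block $j$.
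3. Edges that flip one bit of $\xi'$ raise each degree to $4\mu(y)$. A core node gets one such edge, of weight $M$ or $M-1$, omitted if the weight is zero. Every other node gets one or two unit edges.

Each node has at most five neighbours. When $M=1$, the graph is simple, unweighted and 4-regular. We have $N=8|V|(n_0+3k\ell)$, so
$$N\le32|V|k\ell\ \text{ in (i)},\qquad N\le9|V|n\ \text{ in (ii)}.\tag{3}$$
Since $n\le251k\sqrt b/a\le251\sqrt c/a$, the stated bounds on $N$ and on the degree ratio $M$ follow.

#### Reduction to the base graph

Let $\Delta_0=c\Delta/k$, and suppose $\mathbf K\preceq\mathbf\Phi\mathbf\Phi^\top\preceq\Delta_0\mathbf K$. *Fold* each column by the map
$$(\mathbf J\varphi)(g,y)=8^{-1/2}\sum_{\xi,\xi'}(-1)^\xi\varphi(g,\xi,\xi',y).$$
Folding does not increase the number of nonzeros. Also $\mathbf J\mathbf J^\top=\mathbf I$, and translation invariance gives $\mathbf J\mathbf L=\bar{\mathbf L}\mathbf J$ for a symmetric matrix $\bar{\mathbf L}$. From now on $\varphi$ ranges over the folded columns, so
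$$h(\bar{\mathbf L})\preceq\sum_\varphi\varphi\varphi^\top\preceq\Delta_0\,h(\bar{\mathbf L}).\tag{4}$$

The Fourier transform in $g$ turns $\varphi$ into vectors $\widehat\varphi(x)\in\mathbb R^{\mathcal B}$, and splits $\bar{\mathbf L}$ into blocks $\mathbf L_x$. Edges of type 3 contribute nothing to $\mathbf L_x$. An edge of type 2 contributes a diagonal term with weight $1-(-1)^{x_{j,\iota}+z_\iota}$. Call its vertex $y_i$ *killed* if this weight is 2. Then, for $v=\sqrt\mu\,\psi$,
$$4\,v^\top\mathbf L_xv=\mathcal E(\psi)+2\sum_{y\text{ killed}}\psi(y)^2,\qquad\mathcal E(\psi):=\sum_{\text{edges }yy'\text{ of }\mathcal B}W_{yy'}(\psi(y)-\psi(y'))^2 .$$
Arm $(j,z)$ has no killed vertex if $x_j=z$. Otherwise, any $w$ consecutive vertices beyond $y_\ell$ include a killed one. By Eq. 4, for all $x\in V$ and $u\in\mathbb R^{\mathcal B}$,
$$|V|\,u^\top h(\mathbf L_x)u\le\sum_\varphi\langle u,\widehat\varphi(x)\rangle^2\le\Delta_0|V|\,u^\top h(\mathbf L_x)u.\tag{5}$$

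Let $e_{\rm core}$ be the indicator of the core, scaled to unit Euclidean norm. Define $e_{\rm tip}$ likewise for the tip of a given arm $(j,z)$.

**Lemma A.2.** *For every $x$, the two lowest eigenvalues of $\mathbf L_x$ satisfy $\lambda_1\le a$ and $\lambda_2\ge b$. The nonnegative unit eigenvector $v$ for $\lambda_1$ has $\langle e_{\rm core},v\rangle^2\ge3/4$. If $x_j=z$, then also $\langle e_{\rm tip},v\rangle^2\ge\ell/(4n)$.*

*Proof.* Take the test function equal to 1 on the core and to $\max(1-i/\ell,0)$ at each $y_i$. It vanishes at killed vertices and has energy $k/\ell$. So $\lambda_1\le k/(4\ell n)\le a/(10^4\ell^2b)\le a$.

For any $\psi$, let $\bar\psi$ be its mean on the core. Expansion gives
$$M\sum_{y\in\text{core}}(\psi(y)-\bar\psi)^2\le C_0\,\mathcal E(\psi).\tag{6}$$
Along an arm, $(\psi(y_i)-\bar\psi)^2\le2(\psi(y_0)-\bar\psi)^2+6\ell\,\mathcal E_{\rm arm}(\psi)$, where $\mathcal E_{\rm arm}$ is the energy on that arm. Summing, in the $\mu$-weighted norm,
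$$\|\psi-\bar\psi\|_\mu^2\le(C_0+6\ell C_0+18\ell^2)\,\mathcal E(\psi)\le25\ell^2\mathcal E(\psi).\tag{7}$$
Courant–Fischer on the hyperplane $\bar\psi=0$ gives $\lambda_2\ge1/(100\ell^2)\ge b$.

The off-diagonal entries of $\mathbf L_x$ are nonpositive, so we can take $v=\sqrt\mu\,\psi\ge0$. It has $\mathcal E(\psi)\le4\lambda_1\le k/(\ell n)$. Eqs. 2 and 7 give $\|\psi-\bar\psi\|_\mu\le0.1$, so $\bar\psi\sqrt{n+3k\ell}\ge0.9$. Hence $\langle e_{\rm core},v\rangle=\sqrt n\,\bar\psi\ge0.89$.

By Eq. 6, $|\psi(y_0)-\bar\psi|^2\le C_0k/(\ell n)\le1/(16n)$. Thus $\psi(y_0)\ge1/(2\sqrt n)$ on every arm. If the arm has no killed vertex, summing the eigenvalue equation over $y_i,\dots,y_{3\ell}$ gives
$$\psi(y_i)-\psi(y_{i-1})=4\lambda_1\sum_{i'\ge i}\psi(y_{i'})\ge0.$$
So $\psi\ge1/(2\sqrt n)$ on all $\ell$ vertices of the tip. $\square$

**Lemma A.3.** *Let $\varphi$ be a folded column with at most $s$ nonzeros. Let $\varphi_{\rm tip}$ be its restriction to $V\times\text{tip}$, for any one arm $(j,z)$. Then $\|\varphi_{\rm tip}\|^2\le3\Delta_0h(\lambda_*)$.*

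*Proof.* First fix $x$ with $x_j\ne z$. Split $U=\{y_{\ell+1},\dots,y_{3\ell}\}$ into segments of $w$ vertices. Each contains a killed vertex $y^*$, and on it $\psi(y)^2\le w\,(\psi(y^*)^2+\mathcal E_{\rm segment}(\psi))$. Summing shows that the principal submatrix of $\mathbf L_x$ on $U$ is at least $\mathbf I/(4w^2)=2\lambda_*\mathbf I$. It is also at most $2\mathbf I$.

Let $u\in\mathbb R^{\mathcal B}$ be a unit vector supported on the tip. Its support stays inside $U$ under $\ell$ multiplications by $\mathbf I-\mathbf L_x/2$. Therefore
$$\|(\mathbf I-\mathbf L_x/2)^\ell u\|\le(1-\lambda_*)^\ell\le(1-\lambda_*/2)^{2\ell}.$$
The projection of $u$ onto eigenvalues at most $\lambda_*$ thus has squared norm at most $(1-\lambda_*/2)^{2\ell}\le e^{-\ell\lambda_*}\le e^{-w}\le1/\kappa$. It follows that
$$u^\top h(\mathbf L_x)u\le h(\lambda_*)+h(0)/\kappa\le2h(\lambda_*).$$

Let $\mathbf\Pi$ project onto the functions supported on $V\times\text{tip}$ whose Fourier transform vanishes whenever $x_j=z$. We have shown that $\|\mathbf\Pi h(\bar{\mathbf L})\mathbf\Pi\|\le2h(\lambda_*)$. Since $\varphi\varphi^\top\preceq\Delta_0h(\bar{\mathbf L})$, we get $\|\mathbf\Pi\varphi\|^2\le2\Delta_0h(\lambda_*)$. By Parseval's identity and sparsity,
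$$\|\varphi_{\rm tip}\|^2-\|\mathbf\Pi\varphi\|^2=\frac1{|V|}\sum_{x:\,x_j=z}\|\widehat\varphi_{\rm tip}(x)\|^2\le2^{-w}\|\varphi_{\rm tip}\|_1^2\le\tfrac18\|\varphi_{\rm tip}\|^2 .$$
The claim follows because $16/7\le3$. $\square$

#### Completing the proof

Suppose, for a contradiction, that
$$\mathrm{nnz}(\mathbf\Phi)\le|V|\,\ell\,h(b)/h(\lambda_*).\tag{8}$$
Call a folded column *light* if it has at most $s$ nonzeros.

**Step 1: light columns excite an active frequency.** Put $\varphi_0(g)=\langle e_{\rm core},\varphi(g,\cdot)\rangle$. Parseval's identity, Eq. 5 and Lemma A.2 give
$$\sum_\varphi\|\varphi_0\|^2\ge\tfrac34|V|h(a).$$
Every column has $\|\varphi\|^2\le\Delta_0h(0)$, and at most $\mathrm{nnz}(\mathbf\Phi)/s$ columns are not light. By Eq. 8, those columns contribute at most
$$\Delta_0|V|h(b)\,\frac{\ell\kappa}s\le\Delta_0|V|h(b)\le\tfrac14|V|h(a).$$
Here we used $\ell\kappa/s\le\ell b\le1$ and $h(a)\ge\Delta h(b)$. Apply Lemma A.1 to the functions $\varphi_0$ of the light columns. It gives an active $x$ with
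$$\sum_{\varphi\text{ light}}\langle e_{\rm core},\widehat\varphi(x)\rangle^2\ge\tfrac18|V|h(a).\tag{9}$$
Fix this $x$ and an arm $(j,z)$ with $x_j=z$.

**Step 2: light columns barely reach the tip.** We have $\langle e_{\rm tip},\widehat\varphi(x)\rangle^2\le\|\varphi_{\rm tip}\|_1^2/\ell\le\mathrm{nnz}(\varphi)\|\varphi_{\rm tip}\|^2/\ell$. By Lemma A.3 and Eq. 8,
$$\sum_{\varphi\text{ light}}\langle e_{\rm tip},\widehat\varphi(x)\rangle^2\le3\Delta_0|V|h(b).\tag{10}$$

**Step 3: the kernel ties the core to the tip.** With $v$ from Lemma A.2, set $\rho=\langle e_{\rm core},v\rangle/\langle e_{\rm tip},v\rangle$ and $u=e_{\rm core}-\rho\,e_{\rm tip}$. Then $\rho^2\le4n/\ell$, $\|u\|^2\le5n/\ell$ and $u\perp v$. Since $\lambda_2\ge b$, Eq. 5 gives
$$\sum_\varphi\langle u,\widehat\varphi(x)\rangle^2\le5\,\frac n\ell\,\Delta_0|V|h(b).\tag{11}$$

Substitute $e_{\rm core}=u+\rho\,e_{\rm tip}$ into Eq. 9, and use Eqs. 10 and 11. This yields
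$$\tfrac18h(a)\le(2\cdot5+2\cdot4\cdot3)\,\frac n\ell\,\Delta_0h(b).$$
By Eq. 2, $a\,h(a)<10^6k\Delta_0\,b\,h(b)=10^6c\,\Delta\,b\,h(b)$. For $c\le10^{-6}$ this contradicts Eq. 1.

So Eq. 8 is false. Dividing by the bounds in Eq. 3, and using Eq. 2 for part (ii), proves both parts. $\square$

### A.3 Proof of Theorem 2.3 (Sparsity law)

**Part (b).** Take $p=w$, so $k=48w^3$. If $b_\Delta>c/k^2$, the growth condition gives $S_\Delta=O(w^{6\gamma})$, and the claim holds on any fixed graph. Otherwise apply Theorem 2.2(i) with $b=b_\Delta$, using $h(1/(8w^2))\le A(8w^2)^\gamma h(2)$. Eq. 1 gives $a\ge b/\kappa$, so $\Lambda=O(w^3)$.

**Part (a).** We first build features for the resolvent $\mathbf R_a=a(a\mathbf I+\mathbf L)^{-1}$, and then smooth them.

**Lemma A.4.** *For every $a>0$ there is a matrix $\mathbf C$, with $O(\Lambda^4)$ nonzeros in each row, such that*
$$\mathbf R_a\preceq\mathbf C\mathbf C^\top\preceq O(\Lambda^3)(\mathbf R_a+\mathbf I/\kappa).$$

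*Proof.* Fix $\alpha>0$, and put $\mathbf A=\mathbf D+(\mathbf D-\mathbf W)/\alpha$ and $\mathbf\Gamma=\mathbf A^{-1}$. Then $\mathbf R_\alpha=\mathbf D^{1/2}\mathbf\Gamma\mathbf D^{1/2}$. The matrix $\mathbf\Gamma$ is symmetric and entrywise nonnegative, and $\sum_j\Gamma_{ij}d_j=1$.

For $\theta>0$ define the slice $u_{j\theta}(i)=\min(\max(\Gamma_{ij}-\theta,0),\theta)$. It satisfies
$$u_{j\theta}^\top\mathbf Au_{j\theta}\le u_{j\theta}^\top\mathbf A\mathbf\Gamma e_j=u_{j\theta}(j)\le\theta,\qquad\sum_{j:\,u_{j\theta}(i)\ne0}d_j\le1/\theta.\tag{12}$$
The first inequality holds term by term in the node and edge expansion of the form $\mathbf A$, because slicing is nondecreasing, is 1-Lipschitz and fixes 0. The last is Markov's inequality.

Let $\mathbf C_{\alpha\theta}$ have columns $\sqrt{d_j}\,\mathbf D^{1/2}u_{j\theta}$. Apply Cauchy–Schwarz to each node and edge term. By Eq. 12, for all vectors $y$,
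$$\Big\|\sum_jy_j\sqrt{d_j}\,u_{j\theta}\Big\|_{\mathbf A}^2\le\frac2\theta\sum_jy_j^2\|u_{j\theta}\|_{\mathbf A}^2\le2\|y\|^2 .$$
Equivalently, $\mathbf C_{\alpha\theta}\mathbf C_{\alpha\theta}^\top\preceq2\mathbf R_\alpha$.

Let $\theta$ range over $\theta_0,2\theta_0,\dots,2^{J-1}\theta_0$. Here $\theta_0=1/(\sqrt\kappa\sum_id_i)$, and $1\le J=O(\Lambda)$ is chosen so that $2^J\theta_0\ge1/d_{\min}\ge\max\Gamma_{ij}$. The slices sum to $\Gamma_{ij}-\min(\Gamma_{ij},\theta_0)$, so $\|\mathbf R_\alpha-\sum_\theta\mathbf C_{\alpha\theta}\|\le\kappa^{-1/2}$. Consequently
$$\mathbf R_\alpha^2\preceq2J\sum_\theta\mathbf C_{\alpha\theta}\mathbf C_{\alpha\theta}^\top+2\mathbf I/\kappa.$$

Now let $\alpha$ range over $2^qa$, for $0\le q\le\lceil\log_2\kappa\rceil$. Then
$$\frac a\alpha\mathbf R_\alpha\preceq\mathbf R_a\preceq8\sum_{\alpha}\frac a\alpha\mathbf R_\alpha^2+\mathbf I/\kappa .$$
For the second inequality at an eigenvalue $\lambda$, use the smallest $\alpha\ge\lambda$; if there is none, use the last term. Hence
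$$\mathbf X:=\mathbf I/\kappa+\sum_{\alpha,\theta}\frac a\alpha\mathbf C_{\alpha\theta}\mathbf C_{\alpha\theta}^\top\quad\text{satisfies}\quad\frac{\mathbf R_a}{33J}\preceq\mathbf X\preceq O(\Lambda^2)(\mathbf R_a+\mathbf I/\kappa).$$

By Eq. 12, column $j$ of $\sqrt{a/\alpha}\,\mathbf C_{\alpha\theta}$ has squared $\mathbf X^{-1}$-norm at most $33Jd_j\theta$. Keep it independently with probability $\pi=\min(1,C\Lambda Jd_j\theta)$, for a large constant $C$, and rescale it by $\pi^{-1/2}$. Keep all columns of $\mathbf I/\sqrt\kappa$.

After conjugation by $\mathbf X^{-1/2}$, Bernstein's inequality applies with $R=v=33/(C\Lambda)$. So the sampled Gram matrix lies between $\mathbf X/2$ and $3\mathbf X/2$ with probability at least $3/4$. By Eq. 12, each pair $(\alpha,\theta)$ contributes $O(\Lambda^2)$ expected nonzeros to any row. A Chernoff bound shows that all rows have $O(\Lambda^4)$ nonzeros with probability at least $3/4$. Take an outcome with both properties and multiply it by $\sqrt{66J}$. $\square$

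**Reduction to a single walk length.** Write $\zeta=1-\lambda/2$ and $\mathbf Z=\mathbf I-\mathbf L/2$. For $0<u<h(0)$, let $t(u)$ be the least $t$ with $\beta_0+\dots+\beta_t\ge u$. Then $h(\lambda)=\int_0^{h(0)}\zeta^{t(u)}du$, and the integrand is nonincreasing in $u$. Let $u$ range over the $O(\Lambda)$ values $h(2),2h(2),4h(2),\dots$ below $h(0)$. We obtain
$$\max_u\,u\zeta^{t(u)}\le h(\lambda)\le h(2)+\sum_uu\zeta^{t(u)}.$$

We claim that whenever $u\zeta^t\le h$ on $[0,2]$, there is a matrix $\mathbf\Psi$ of sparsity $O(\Lambda^8S_\Delta)$ with
$$u\mathbf Z^t\preceq\mathbf\Psi\mathbf\Psi^\top+O(\Delta)h(2)\mathbf I,\qquad\mathbf\Psi\mathbf\Psi^\top\preceq O(\Lambda^3\Delta)\mathbf K.\tag{13}$$
Concatenating these matrices and $\sqrt{O(\Lambda\Delta)h(2)}\,\mathbf I$ then proves part (a), since $h(2)\mathbf I\preceq\mathbf K$.

**Proof of the claim.** If $t=0$, then $u\le h(2)$ and $\mathbf\Psi=\mathbf 0$ works. Otherwise put $a=1/t$ and take $\mathbf C$ from Lemma A.4. Evaluating $u\zeta^t\le h$ at $0$ and at $a$ gives $u\le\kappa h(2)$ and $u\le2h(a)$. Also
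$$\zeta^{t/2}\le e^{-t\lambda/4}\le\frac{4a}{a+\lambda}.\tag{14}$$

Let $b$ be the first point of $(a,2]$ with $\Delta\,b\,h(b)=a\,h(a)$. For all $\lambda\le b$,
$$\frac{ua}{a+\lambda}\le2\Delta h(\lambda).\tag{15}$$
This follows from monotonicity for $\lambda\le a$, and from the choice of $b$ for $\lambda>a$. If there is no such $b$, Eq. 15 holds on all of $[0,2]$, and $\mathbf\Psi=2\sqrt u\,\mathbf C$ satisfies Eq. 13.

If $b$ exists, then $b\ge b_\Delta$. Put $\tau=\lceil\Lambda/b\rceil\le3\Lambda/b$, so that
$$u\tau a\le6\Lambda\Delta h(b)\le6\Lambda\Delta S_\Delta h(2).\tag{16}$$

*Case $\tau>t/4$.* Here Eq. 16 gives $u\le24\Lambda\Delta S_\Delta h(2)$. The matrix $\mathbf F=\sqrt u\,\mathbf Z^{t/2}$ has $\|f\|_1^2\le2u$, because $\mathbf Z=(\mathbf I+\widetilde{\mathbf W})/2$ and the Taylor coefficients of $\sqrt{(1+y)/2}$ have absolute sum $\sqrt2$. Apply Theorem 2.1 with $\delta=\Delta h(2)$, $\kappa_f=48\Lambda S_\Delta$ and $\epsilon=1/2$. Twice the resulting matrix satisfies Eq. 13.

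*Case $\tau\le t/4$.* Put $\mathbf H=\mathbf Z^\tau$. The matrix $\mathbf D^{1/2}(\mathbf I-\mathbf H)\mathbf D^{1/2}$ is a combinatorial Laplacian. Sparsify it with $\eta^{-2}=\Lambda^4S_\Delta$. This gives a symmetric $\widehat{\mathbf H}$ with $O(N/\eta^2)$ nonzeros and
$$-\eta(\mathbf I-\mathbf H)\preceq\widehat{\mathbf H}-\mathbf H\preceq\eta(\mathbf I-\mathbf H).$$
Since $0\le1-\zeta^\tau\le\min(1,\tau\lambda)$, Lemma A.4 and Eq. 16 give
$$u\|(\widehat{\mathbf H}-\mathbf H)\mathbf C\|^2\le u\eta^2\|(\mathbf I-\mathbf H)^{1/2}\mathbf C\|^2\le O(\eta^2\Lambda^3)(u\tau a+u/\kappa)=O(\Delta)h(2).\tag{17}$$

Next,
$$u\mathbf Z^t\preceq4u\,\mathbf H\mathbf C\mathbf C^\top\mathbf H\preceq O(\Lambda^3\Delta)\mathbf K.\tag{18}$$
The first inequality uses Eq. 14 and $t-2\tau\ge t/2$. The second uses Eq. 15 for $\lambda\le b$, and $\zeta^{2\tau}\le e^{-\tau b}\le1/\kappa$ for $\lambda>b$.

Take $\mathbf\Psi=\sqrt{8u}\,\widehat{\mathbf H}\mathbf C$. Eqs. 17 and 18 give Eq. 13, by the inequality $(\mathbf X+\mathbf Y)(\mathbf X+\mathbf Y)^\top\preceq2\mathbf X\mathbf X^\top+2\mathbf Y\mathbf Y^\top$. Each nonzero of $\widehat{\mathbf H}$ produces $O(\Lambda^4)$ nonzeros of $\mathbf\Psi$, so the sparsity is $O(\Lambda^8S_\Delta)$. $\square$

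### A.4 Proof of Corollaries 3.1 and 3.2 (Popular kernels)

For a Matérn profile with $\nu\le1$, the function $\lambda h(\lambda)$ is increasing. So $S_2=1$, and Theorem 2.3(a) gives Corollary 3.1(a).

For the lower bounds, we apply Theorem 2.2(ii) with
$$w=\lceil\log_2(8\kappa T)\rceil=O(\log T),\qquad\Delta=k\Delta_0/c,\qquad a=1/T,\qquad b=R/T.$$
Write $h(\lambda)=h_0(T\lambda)+\delta$, and choose $R>1$ as follows.

- For Matérn profiles, take $R=(2^{\nu+1}\Delta)^{1/(\nu-1)}$.
- For diffusion profiles, take the root $R>1$ of $e^R=2e\Delta R$.

In both cases $h_0(1)\ge2\Delta R\,h_0(R)$, and both $R$ and $1/h_0(R)$ are at most $(k\Delta_0)^{O(1)}$.

If $\delta>h_0(R)$, then $\kappa\le2/\delta\le(k\Delta_0)^{O(1)}$. If $b>c/k^2$, then $T<Rk^2/c$, so again $\kappa\le T^{O(1)}\le(k\Delta_0)^{O(1)}$. In either event, the trivial sparsity bound 1 is at least $\kappa/(k\Delta_0)^{O(1)}$ on any graph.

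Otherwise $h(b)\le2h_0(R)$, so Eq. 1 holds and the theorem applies. For Matérn profiles, $h(\lambda)\le(2/\lambda)^\nu h(2)$. For diffusion profiles, $h(\lambda)\le O((T\lambda)^{-\gamma})+\delta=O(\lambda^{-\gamma})h(2)$. Thus $h(1/(8w^2))\le k^{O(1)}h(2)$. As $h(0)\le2$, the sparsity is at least
$$\frac c{kR}\cdot\frac{h_0(R)}{k^{O(1)}h(2)}\ge\frac\kappa{(k\Delta_0)^{O(1)}},$$
where the exponent depends only on $\nu$ or $\gamma$.

Taking $p=w$ gives $k=O(\log^3T)$ and $\log N=O(\log^3T)$, which is (b). Taking $p$ to be a large constant gives $k=O(T^{O(1/p)}\log T)$ and $N\le T^{O(p^2)}$, which is (c). $\square$
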